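\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\begin{document}

\title{Overfitting and Safe Radii in Distributionally Robust Joint Chance-Constrained Programming with Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the optimal solution of a Wasserstein distributionally robust chance-constrained program (DRCCP) is reliable out of sample when the constraints are concave in the decision and convex in the uncertainty. We show that it can be far less reliable than the solution of the sample average approximation (SAA). Given a sample size $N$ and a risk level $\epsilon$ with $\epsilon N$ large, we construct a problem on the unit ball of $\R^m$, $m\ge2$, with three decision variables and one two-stage linear constraint of polynomial size. Its SAA solution never fails. With high probability, every optimal DRCCP solution fails with probability at least $0.99$, for all radii from a prescribed small positive value up to order $\epsilon N^{-2/(m-1)}$. With two constraints, the same happens to the worst-case CVaR approximation with optimized weights. We then find the order of the smallest radius that is safe for all problems on the unit ball, for $\epsilon\le1/2$ and $\epsilon N\ge12$. It is $\epsilon(\epsilon N)^{-2/(m-1)}$ for a fixed number of constraints and fixed $m\ge6$, and $\epsilon(\epsilon N)^{-1/m}$ for arbitrarily many constraints and fixed $m\ge3$. Finally, for compact convex decision sets and lexicographic tie-breaking, we prove two reliability bounds that depend neither on $m$ nor on the number of constraints. One holds for the CVaR approximation with fixed weights. The other holds for any feasible DRCCP decision after one convex re-optimization that does not increase its cost.
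\end{abstract}

\section{Introduction}
\subsection{Problem Setting}
This paper concerns the out-of-sample behaviour of the distributionally robust chance-constrained program (DRCCP)
\begin{subequations}\label{P}
\begin{align}
\min_{x}\quad & c^\top x\\
\text{s.t.}\quad & x\in S,\\
&\inf_{\PP\in\mathcal P}\PP\{\xi: f_t(x,\xi)\ge0,\ \forall t\in[T]\}\ge1-\epsilon. \label{cc}
\end{align}
\end{subequations}
Here $x\in\R^n$ is the decision, $\xi\in\Xi\subseteq\R^m$ is the uncertainty, and $\epsilon\in(0,1)$ is the risk level. We work under three assumptions.

\smallskip
\noindent\textbf{(A1)} Every $f_t:\R^n\times\Xi\to\R$ is concave in $x$, and is convex and continuous in $\xi$.

\noindent\textbf{(A2)} The set $\Xi$ is nonempty, closed and convex, and $S$ is compact and convex.

\noindent\textbf{(A3)} The samples $\zeta^1,\dots,\zeta^N$ are drawn independently from a distribution $\PP^*$ on $\Xi$, and $\hat\PP$ is their empirical distribution. The set $\mathcal P$ consists of the distributions $\PP$ on $\Xi$ with $W(\PP,\hat\PP)\le\delta$, where $W$ is the 1-Wasserstein metric and $\delta>0$.

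\smallskip
Let $Z_D$ be the set of $x$ that satisfy \eqref{cc}. For weights $\alpha\in\R^T_{++}$, put $g_\alpha(x,\xi)=\max_t\{-\alpha_tf_t(x,\xi)\}$. The worst-case conditional value-at-risk (CVaR) approximations with fixed and with optimized weights are
\begin{equation}\label{ZC}
Z_C(\alpha)=\Big\{x:\sup_{\PP\in\mathcal P}\inf_{h\in\R}\Big\{-h+\tfrac1\epsilon\E_\PP\big(g_\alpha(x,\xi)+h\big)_+\Big\}\le0\Big\},
\qquad Z_C=\bigcup_{\alpha\in\R^T_{++}}Z_C(\alpha).
\end{equation}
Both are contained in $Z_D$, and they coincide when $T=1$. The sample average approximation (SAA) is problem \eqref{P} with $\mathcal P=\{\hat\PP\}$.

The \emph{unsafe set} and the \emph{violation probability} of a decision are
\[
U(x)=\{\xi\in\Xi:\min_tf_t(x,\xi)<0\},\qquad V(x)=\PP^*(U(x)).
\]
Its \emph{reliability} is $1-V(x)$. Model \eqref{P} costs at least as much as SAA, and the extra cost is meant to buy reliability. We ask whether it does, and how large $\delta$ must be.

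\subsection{Literature Review}
Much is known about solving \eqref{P}. For affine constraints, the authors in \cite{CKW,Xie} expressed \eqref{cc} through the distances from the samples to the unsafe set and obtained exact mixed-integer formulations. Inner approximations were studied in \cite{CKW2,HCL}, and sequential convex approximations in \cite{WJS}. The class (A1) is that of Gu and Wang \cite{GW}, who reformulated $Z_D$ and gave a biconvex description of $Z_C$. On a two-stage transportation problem, solved through the CVaR model with $T=1$, they observed that reliability grows with the radius and is higher than that of SAA for small samples. Our work starts from this observation.

We next turn to out-of-sample guarantees. The standard one \cite{EK} takes $\delta$ so large that $\PP^*\in\mathcal P$ with high probability. For $m\ge3$ this leads to a radius of order $N^{-1/m}$ \cite{FG}. Radii of order close to $N^{-1/2}$ are available when the complexity of the loss class is controlled \cite{Gao}, and asymptotic consistency was studied in \cite{CH}.

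For SAA, scenario theory \cite{CC,CG} needs no complexity condition. Suppose that the constraints are concave in $x$ and the sampled convex programs have unique solutions. Then, at a fixed confidence level, the violation probability is at most $\epsilon+O(\sqrt{n\ln N/N})$, whatever $m$, $T$ and $\PP^*$ are. Related guarantees exist for robustified sampled programs \cite{EI}, for empirical CVaR programs \cite{RC,ACC}, and for relaxed programs under adversarial perturbations and distribution shift \cite{CCC}. As $Z_D$ lies inside the feasible set of SAA, one may expect such a bound for \eqref{P} too. To our knowledge, the published literature neither proves nor refutes it.

We borrow several ideas. Indexing subsets of the sample space by points in convex position is due to Feldman \cite{Fel}, who used it to show that a bounded convex loss in two variables can have an empirical minimizer that overfits. Such examples alone cannot answer our question, because scenario theory rules them out once ties are broken by a convex rule. Our small linear programs use a Klee--Minty cube \cite{KM} whose vertices project onto a parabola; see also \cite{BFMP}. Our positive results use sample compression \cite{LW} and the hold-out argument for stable compression schemes \cite{BHMZ,HK}.

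\subsection{Contributions, Structure, and Notations}
Our main results are the following.

1. The scenario bound fails for \eqref{P}. For $m\ge2$ and large $\epsilon N$, there is a problem with $n=3$ and $T=1$ whose unique SAA solution has reliability one, while with high probability \emph{every} optimal solution of \eqref{P} has reliability close to zero. This holds over a whole interval of radii at once. For $T=2$ it also holds for the biconvex model $Z_C$. The problems depend on $N$ and $\epsilon$ (Theorem~\ref{T1}).

2. On the unit ball, for $\epsilon\le1/2$ and $\epsilon N\ge12$, the smallest radius that is safe for all problems has order $\epsilon(\epsilon N)^{-2/(m-1)}$ if $T$ is bounded and $m\ge6$. It has order $\epsilon(\epsilon N)^{-1/m}$ if $T$ is unrestricted and $m\ge3$. The constants depend on $m$, on the bound for $T$, and on the confidence level. Thus the rate $N^{-1/m}$ is needed even for the optimizer of a problem in three variables (Theorem~\ref{T2}).

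3. With fixed weights and lexicographic tie-breaking, the CVaR model obeys a scenario-type bound at each radius (Theorem~\ref{T3}). So the approximation can be reliable where the exact model is not.

4. Any feasible decision of \eqref{P} can be repaired by one convex program without raising its cost. At a fixed confidence level, the repaired decision has risk at most $\epsilon+O(\sqrt{n\ln N/N})$ under every distribution within distance $\delta$ of $\PP^*$. No convexity in $\xi$ is needed (Theorem~\ref{T4}).

Sections 2--5 prove these results in turn, and Section 6 concludes.

\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, $(a)_+=\max\{a,0\}$ and $k=\epsilon N$, which need not be an integer. The symbols $\E$ and $\hat\E$ denote expectations under $\PP^*$ and $\hat\PP$. The norm is Euclidean in Sections 2 and 3, where $\B$ is the closed unit ball of $\R^m$. It is arbitrary in Sections 4 and 5. We set
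\[
d(x,\zeta)=\inf_{\xi\in U(x)}\|\xi-\zeta\|\in[0,\infty],\qquad
\rho(x,\mathbb Q)=\sup\{\PP(U(x)):W(\PP,\mathbb Q)\le\delta\}.
\]
Thus $Z_D=\{x:\rho(x,\hat\PP)\le\epsilon\}$. We write $x\prec x'$ if $(c^\top x,x_1,\dots,x_n)$ is lexicographically smaller than the same vector for $x'$. Each nonempty compact set has a unique \emph{first point} in this order. As is usual in scenario theory, first points are assumed to depend measurably on the samples.

\section{Overfitting of the Exact Model}
In this section, we construct problems whose optimal solutions memorize the samples. We begin with the distance form of \eqref{cc}, and include its short proof, which uses no convexity.

\begin{lemma}[Distance form, \cite{CKW,Xie}]\label{L1}
(i) For every distribution $\mathbb Q$ on $\Xi$ and every $h>0$, we have $h\,\rho(x,\mathbb Q)\le\delta+\E_{\mathbb Q}(h-d(x,\zeta))_+$.

(ii) Let $x\in Z_D$ and $U(x)\ne\emptyset$. If $h$ is the $\lceil k\rceil$-th smallest of the numbers $d(x,\zeta^i)$, then
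\begin{equation}\label{dist}
\delta+\hat\E(h-d(x,\zeta))_+\le\epsilon h.
\end{equation}
\end{lemma}
\begin{proof}
The function $(h-d(x,\cdot))_+$ is nonnegative, is 1-Lipschitz, and equals $h$ on $U(x)$. This gives (i). In (ii), $\epsilon h-\hat\E(h-d(x,\zeta))_+$ is the cost of moving the nearest mass $\epsilon$ of $\hat\PP$ to the closure of $U(x)$. If this cost were below $\delta$, more than mass $\epsilon$ could be moved into $U(x)$ within the budget.
\end{proof}

Write $x=(y,z)\in\R^2\times\R$. We call a constraint \emph{two-stage linear} if it has the form $f(x,\xi)=z-Q(y,\xi)$, where $Q$ is the minimum of a linear program whose right-hand side is affine in $y$ and whose cost vector is affine in $\xi$. The transportation constraint in \cite{GW} has this structure.

\begin{theorem}\label{T1}
Let $m\ge2$, $\Xi=\B$, $\epsilon N\ge2$, $\kappa\in(0,1)$ and $\mu\in[\epsilon,1]$. Consider one of the following classes:
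\begin{itemize}
\item[(a)] $T=1$, the constraint is two-stage linear, and $s=(m-1)/2$;
\item[(b)] $T=2$, both constraints are two-stage linear, and $s=(m-1)/2$;
\item[(c)] $T$ is finite, every $f_t$ is affine in $x$ and affine in $\xi$, and $s=(m-1)/2$;
\item[(d)] $T\le6N/\kappa$ and $s=m$.
\end{itemize}
Put $\bar\delta=\frac{\epsilon}{60}\big(\frac{\kappa}{6\mu N}\big)^{1/s}$ and let $0<\delta_0\le\bar\delta$. There are a problem in this class, with $n=3$ and satisfying (A1) and (A2), and a finitely supported $\PP^*$ with the following properties.
\begin{itemize}
\item[(i)] Almost surely, SAA has a unique optimal solution, and its violation probability is $0$.
\item[(ii)] With probability at least $1-3e^{-\epsilon N/6}$, for all $\delta\in[\delta_0,\bar\delta]$, problem \eqref{P} has an optimal solution, and every optimal solution $x$ has $V(x)\ge(1-\kappa)\mu$.
\item[(iii)] In classes (b)--(d), statement (ii) also holds for $\min\{c^\top x:x\in S\cap Z_C\}$.
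\end{itemize}
\end{theorem}

The main case is $\mu=1$, where the reliability is at most $\kappa$. The idea is as follows. There are two types of samples, at distances at most $z/y_1$ and $z/y_2$ from the unsafe set. Constraint \eqref{cc} then rewards a strictly convex function of $y$, which drives $y$ to a vertex of a polygon. Each vertex protects only a short list of points, and the optimizer picks a list that contains the samples.

\medskip\noindent\textbf{The distribution.}
Let $L=\lceil2\mu N\rceil$, and let $M$ be the least power of two with $M\ge L/\kappa$. Then $M\le6\mu N/\kappa$. Put $\gamma=M^{-1/s}/120$, so that $\bar\delta\le2\epsilon\gamma$. Let $\Omega\subseteq\B$ be a set of $M$ points, whose positions are chosen later. Give $\lfloor\epsilon M/(2\mu)\rfloor$ of them the type $\tau(\omega)=1$, and give the others the type $\tau(\omega)=2$. A sample is uniform on $\Omega$ with probability $\mu$, and is a fixed point of type 2 otherwise. This defines $\PP^*$.

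Since $\epsilon M/(2\mu)\ge k\ge2$, type 1 has probability between $\epsilon/4$ and $\epsilon/2$. Let $N_1$ be the number of samples of type 1. Let $\mathcal E$ be the event that $1\le N_1<k$ and that the samples take at most $L$ distinct values. The second condition holds if fewer than $2\mu N$ samples come from the uniform component. By Chernoff's bounds, $\mathcal E$ fails with probability at most $e^{-k/4}+e^{-k/6}+e^{-\mu N/3}\le3e^{-k/6}$.

\medskip\noindent\textbf{The decision set.}
Let $\Theta=\{j/k:j\in\mathbb Z,\ 1\le j<k\}$. Assign distinct numbers $\sigma_A\in[0,1/k)$ to the lists $A\in\Omega^L$. For $\theta\in\Theta$ and $A\in\Omega^L$, define
\begin{equation}\label{vert}
b_1=2-(1-\theta)^2+\sigma_A(1-\theta),\qquad b_2=5-\theta^2-\sigma_A\theta,\qquad v^{\theta,A}=(1/b_1,1/b_2).
\end{equation}
Then $1<b_1<3<b_2<5$, so the convex hull $X$ of all points $v^{\theta,A}$ lies in $[1/5,1]^2$. Put
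\[
\Phi_\theta(y)=\frac{\theta}{y_1}+\frac{1-\theta}{y_2},\qquad H(\theta)=1+(2-\theta)^2 .
\]
We have the identity
\[
\Phi_\theta(v^{\theta',A})=H(\theta)-(\theta-\theta')^2+\sigma_A(\theta-\theta'),
\]
because both sides are affine in $\theta$ and agree at $0$ and $1$. Distinct elements of $\Theta$ differ by at least $1/k>\sigma_A$, and $\Phi_\theta$ is strictly convex for $\theta\in\Theta$. Hence, for each $\theta\in\Theta$,
\begin{equation}\label{max}
\max_{y\in X}\Phi_\theta(y)=H(\theta)\in(2,5),\quad\text{attained exactly at the points }v^{\theta,A},\ A\in\Omega^L.
\end{equation}
It follows that the points $v^{\theta,A}$ are distinct and that all of them are vertices of $X$. Fix a point $v^0\in X$ that is not a vertex, and let
\[
X_\omega=\conv\big(\{v^0\}\cup\{v^{\theta,A}:\theta\in\Theta,\ \omega\text{ occurs in }A\}\big),\qquad\omega\in\Omega.
\]
A vertex $v^{\theta,A}$ lies in $X_\omega$ if and only if $\omega$ occurs in $A$. The objective is $c^\top x=z$, and
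\[
S=\conv\big(\{(v^0,0)\}\cup(X\times[z_0,1])\big),\qquad z_0=\delta_0/(5\epsilon).
\]

The next proposition lists what we need from the constraints. For $x=(y,z)\in X\times[0,\gamma]$, write $r_\omega=z/y_{\tau(\omega)}$, and note that $r_\omega\le5\gamma$.

\begin{proposition}\label{Pr1}
Suppose that the following hold for all $x=(y,z)\in X\times[0,\gamma]$ and $\omega\in\Omega$.
\begin{itemize}
\item[(P1)] $d(x,\omega)\le r_\omega$.
\item[(P2)] If $y$ is a vertex of $X$ and $y\notin X_\omega$, then $\omega\in U(x)$.
\item[(P3)] If $y\in X_\omega$ and $\|\xi-\omega\|\le r_\omega$, then $\xi\notin U(x)$.
\end{itemize}
Then statements (i) and (ii) of Theorem~\ref{T1} hold. The conclusion of (iii) holds if (P3) is strengthened to:
\begin{itemize}
\item[(P4)] For some $\alpha\in\R^T_{++}$ that depends only on $y$, if $y\in X_\omega$, then $\alpha_tf_t(x,\xi)\ge r_\omega-\|\xi-\omega\|$ for all $t\in[T]$ and $\xi\in\B$.
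\end{itemize}
\end{proposition}
\begin{proof}
(i) The point $(v^0,0)$ is the unique minimizer of $z$ on $S$. By (P3), it is safe at every $\omega\in\Omega$.

(ii) Suppose that $\mathcal E$ occurs and $\delta\in[\delta_0,\bar\delta]$. Put $\theta=N_1/k\in\Theta$ and $z^*=\delta/(\epsilon H(\theta))$. Then $z_0\le z^*\le\gamma$. Choose a list $A$ in which all samples occur. Let $x^*=(v^{\theta,A},z^*)\in S$ and $h=z^*b_2$, with $b_1,b_2$ as in \eqref{vert}. At $x^*$ we have $r_{\zeta^i}=z^*b_{\tau(\zeta^i)}\le h$, and
\begin{equation}\label{budget}
\frac1N\sum_{i=1}^N(h-r_{\zeta^i})=\epsilon\theta z^*(b_2-b_1)=\epsilon h-\epsilon z^*H(\theta)=\epsilon h-\delta.
\end{equation}
By (P3), $d(x^*,\zeta^i)\ge r_{\zeta^i}$. Lemma~\ref{L1}(i) now gives $x^*\in Z_D$.

Conversely, let $x=(y,z)\in S\cap Z_D$ with $z\le z^*$. By (P1), $U(x)\ne\emptyset$. Since $N-N_1\ge k-N_1>0$, (P1) also gives, for every $h'$,
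\[
\sum_{i=1}^N(h'-d(x,\zeta^i))_+\ge N_1\Big(h'-\frac z{y_1}\Big)+(k-N_1)\Big(h'-\frac z{y_2}\Big)=kh'-kz\Phi_\theta(y).
\]
With \eqref{dist} and \eqref{max}, this yields
\[
\delta\le\epsilon z\Phi_\theta(y)\le\epsilon z^*H(\theta)=\delta.
\]
Hence $z=z^*$ and $y=v^{\theta,A'}$ for some list $A'$. So $x^*$ is optimal, and every optimal solution has this form. By (P2), each point of $\Omega$ that does not occur in $A'$ is unsafe. Therefore $V(x)\ge\mu(1-L/M)\ge(1-\kappa)\mu$.

(iii) Under (P4), $(g_\alpha(x^*,\xi)+h)_+\le h-r_{\zeta^i}+\|\xi-\zeta^i\|$ for all $i$ and $\xi$. Integrate this against an optimal coupling of $\PP\in\mathcal P$ and $\hat\PP$. By \eqref{budget}, $\E_\PP(g_\alpha(x^*,\xi)+h)_+\le\epsilon h$, so $x^*\in Z_C$. As $Z_C\subseteq Z_D$, minimizers over $S\cap Z_C$ exist, and they are all optimal for \eqref{P}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
We choose $\Omega$ and the constraints for each class. A cap of chordal radius $\varrho\le1$ covers at most a fraction $\varrho^{m-1}$ of the unit sphere. A maximal $\varrho$-separated set therefore has at least $\varrho^{-(m-1)}$ points. Take $\varrho=M^{-1/(m-1)}$. For $s=(m-1)/2$, we obtain $M$ unit vectors such that
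\begin{equation}\label{sep}
1-\nu^\top\nu'=\tfrac12\|\nu-\nu'\|^2\ge60\gamma\qquad(\nu\ne\nu').
\end{equation}

\emph{Class (a).} Let $\Omega$ consist of these vectors. For $y\in X$, define $f=z-Q$ with
\begin{equation}\label{Q}
Q(y,\xi)=\min\Big\{\sum_{\omega\in\Omega}\lambda_\omega u^\omega_{\tau(\omega)}(1-\omega^\top\xi):\ u^\omega\in X_\omega,\ \lambda\ge0,\ \sum_\omega\lambda_\omega=1,\ \sum_\omega\lambda_\omega u^\omega=y\Big\}.
\end{equation}
This is a linear program in the variables $(\lambda_\omega u^\omega,\lambda_\omega)\in\cone(X_\omega\times\{1\})$. It is feasible because each vertex of $X$ lies in some $X_\omega$. To define $Q$ for all $y\in\R^2$, replace the last equation by the penalty $K\|y-\sum_\omega\lambda_\omega u^\omega\|_1$. The costs are bounded uniformly in $\xi\in\B$. By Hoffman's error bound \cite{Hof}, a large $K$ leaves $Q$ unchanged on $X\times\B$. The resulting constraint is two-stage linear and satisfies (A1).

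To check (P1), let $\xi=(1-r)\omega$ with $r_\omega<r\le6\gamma$. Then $1-\omega^\top\xi=r$. For $\omega'\ne\omega$, we have $1-\omega'^\top\xi\ge60\gamma$, and so
\[
u^{\omega'}_{\tau(\omega')}(1-\omega'^\top\xi)\ge12\gamma\ge r\,u^{\omega'}_{\tau(\omega)}.
\]
Summing with the weights $\lambda$ gives $Q(y,\xi)\ge ry_{\tau(\omega)}>z$. Thus $\xi\in U(x)$, and (P1) follows as $r\downarrow r_\omega$. If $y$ is a vertex outside $X_\omega$, then $\lambda_\omega=0$ in \eqref{Q}. Hence $Q(y,\omega)\ge12\gamma>z$, which is (P2). If $y\in X_\omega$, the choice $\lambda_\omega=1$ gives
\[
Q(y,\xi)\le y_{\tau(\omega)}\,\omega^\top(\omega-\xi)\le y_{\tau(\omega)}\|\xi-\omega\|,
\]
which proves (P3).

\emph{Class (b).} Keep $\Omega$. For $t=1,2$, let $f_t=z-Q_t$, where $Q_t$ is defined like $Q$ but with the objective
\[
\sum_{\omega\in\Omega}\lambda_\omega u^\omega_t\,\big(1-\omega^\top\xi-5\gamma\,\mathbb I\{\tau(\omega)\ne t\}\big).
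\]
For $t=\tau(\omega)$ and $\xi=(1-r)\omega$ as above, every factor in parentheses is at least $r$. So $Q_t(y,\xi)\ge ry_t>z$, and (P1) holds. At a vertex outside $X_\omega$ we get $Q_t(y,\omega)\ge11\gamma>z$, so (P2) holds. If $y\in X_\omega$, then for both values of $t$,
\[
f_t(x,\xi)/y_t\ge z/y_t+5\gamma\,\mathbb I\{\tau(\omega)\ne t\}-\|\xi-\omega\|\ge r_\omega-\|\xi-\omega\|.
\]
This is (P4) with $\alpha_t=1/y_t$.

\emph{Classes (c) and (d).} For $y\in X$, let $\phi_\omega(y)=\min\{\lambda\in[0,1]:y\in(1-\lambda)X_\omega+\lambda X\}$. This function vanishes on $X_\omega$ and equals $1$ at the vertices outside $X_\omega$. It is the lower envelope of a polytope. Hence it is a maximum of finitely many affine functions, which extends it to $\R^2$. For $\omega\in\Omega$, put
\[
f_\omega(x,\xi)=z-y_{\tau(\omega)}\,\nu_\omega^\top(\xi-\omega)-2\gamma\phi_\omega(y)+\psi_\omega(\xi),
\]
with the following data.
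\begin{itemize}
\item In class (c), the $\nu_\omega$ are the unit vectors in \eqref{sep}, $\omega=\nu_\omega/2$, and $\psi_\omega=0$. Then $\nu_{\omega'}^\top(\omega'-\omega)\ge30\gamma$ for $\omega'\ne\omega$.
\item In class (d), $\Omega$ is a $30\gamma$-separated subset of $\frac12\B$, which exists by comparing volumes. The $\nu_\omega$ are arbitrary unit vectors, and $\psi_\omega(\xi)=2(\|\xi-\omega\|-6\gamma)_+$.
\end{itemize}
These functions satisfy (A1). For $r_\omega<r\le6\gamma$, the point $\omega+r\nu_\omega$ lies in $\B$ and makes $f_\omega$ negative. This gives (P1). At a vertex outside $X_\omega$, $f_\omega(x,\omega)=z-2\gamma<0$. This gives (P2).

For (P4), take $\alpha_{\omega'}=1/y_{\tau(\omega')}\in[1,5]$ and let $y\in X_\omega$. The inequality for $f_\omega$ holds because $\phi_\omega(y)=0$. For $\omega'\ne\omega$,
\[
\alpha_{\omega'}f_{\omega'}(x,\xi)\ge-\nu_{\omega'}^\top(\xi-\omega')-10\gamma+\psi_{\omega'}(\xi).
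\]
In class (c), the right-hand side is at least $20\gamma-\|\xi-\omega\|$. In class (d), it is at least $\|\xi-\omega'\|-22\gamma\ge8\gamma-\|\xi-\omega\|$. As $r_\omega\le5\gamma$, (P4) follows.

Finally, in class (c), replace each $f_\omega$ by one constraint for each affine piece of $\phi_\omega$, all with the weight $\alpha_\omega$. This changes neither $U(x)$ nor $g_\alpha$. Proposition~\ref{Pr1} completes the proof in all four classes.
\end{proof}

The polygon $X$ has exponentially many vertices, but the two-stage problems can be written compactly. The proof is given in Appendix A.

\begin{proposition}\label{Pr2}
In classes (a) and (b), the numbers $\sigma_A$ can be chosen so that $S$ and the second-stage programs have linear descriptions, with auxiliary variables, in which the numbers of variables and constraints are polynomial in $N/\kappa$.
\end{proposition}

\begin{remark}
If $m\ge1+2\log_2(6N/\kappa)$, then $\bar\delta\ge\epsilon/120$. On the other hand, \eqref{dist} shows that any $\delta>2\epsilon$ forces $U(x)=\emptyset$. In high dimension, overfitting can thus persist up to a constant fraction of the radius that makes the model fully robust.
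\end{remark}

\begin{remark}
Theorem~\ref{T1} is a worst-case statement about exact optimal solutions. Some vertices of $X$ are exponentially close to each other, and class (c) uses exponentially many constraints. The theorem excludes a general scenario bound for \eqref{P}. It does not say that typical applications overfit.
\end{remark}

\section{The Smallest Safe Radius}
In this section, we show that the range of radii in Theorem~\ref{T1} has the largest possible order when $s>2$. We first recall a classical entropy bound.

\begin{lemma}[Entropy of convex sets, \cite{Bro}]\label{L2}
For $m\ge2$ and $0<u\le1$, the nonempty closed convex subsets of $\B$ have a $u$-net in the Hausdorff metric with at most $\exp(K_mu^{-(m-1)/2})$ elements, where $K_m$ depends only on $m$.
\end{lemma}

Let $\Xi=\B$. Fix $\beta\in(0,1/2)$ and a bound $\bar T\in\{1,2,\dots\}\cup\{\infty\}$. We call a radius \emph{safe} if the following holds for every problem with $T\le\bar T$ and every $\PP^*$: with probability at least $1-\beta$, all optimal solutions of \eqref{P} satisfy $V(x)\le\epsilon$.

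\begin{theorem}\label{T2}
If $\bar T<\infty$, let $m\ge6$ and $s=(m-1)/2$. If $\bar T=\infty$, let $m\ge3$ and $s=m$. There is a constant $C=C(m,\bar T,\beta)$ such that, for $\epsilon\le1/2$ and $\epsilon N\ge12$:
\begin{itemize}
\item[(i)] no radius $0<\delta\le\frac1{420}\,\epsilon(\epsilon N)^{-1/s}$ is safe, even among problems with $n=3$;
\item[(ii)] every radius $\delta\ge C\epsilon(\epsilon N)^{-1/s}$ is safe, for all $n$.
\end{itemize}
\end{theorem}
\begin{proof}
Note that $s>2$. For (i), apply Theorem~\ref{T1} with $\mu=2\epsilon$, $\kappa=1/4$ and $\delta_0=\delta$. Use class (a) if $\bar T<\infty$ and class (d) otherwise. Here $\bar\delta=\epsilon(48k)^{-1/s}/60\ge\epsilon k^{-1/s}/420$. With probability at least $1-3e^{-2}>\beta$, optimal solutions exist and all have $V(x)\ge3\epsilon/2$.

For (ii), we show that with probability at least $1-\beta$ every $x\in Z_D$ has $V(x)\le\epsilon$. The argument is a localized form of chaining and has three steps.

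\emph{Step 1: nets.} Let $\mathcal G$ consist of the functions $(h-\operatorname{dist}(\cdot,U))_+$ on $\B$. Here $0\le h\le2$, and $U\subseteq\B$ is a nonempty union of at most $\bar T$ convex sets, or any nonempty set if $\bar T=\infty$. By (A1), each nonempty $U(x)$ is such a set.

The distance functions of two sets differ by at most their Hausdorff distance. So, for $0<u\le1$, the class $\mathcal G$ has a $(u/2)$-net in the supremum norm with at most $\exp(Ku^{-s})$ elements, where $K=K(m,\bar T)$. For finite $\bar T$ this follows from Lemma~\ref{L2}. For $\bar T=\infty$, use all subsets of a net of $\B$. Enlarge $K$ so that $K\ge\ln(4/\beta)$.

Let $u_j=2^{1-j}$ and $a_j=Ku_j^{-s}$. For $j\ge1$, subtract $u_j/2$ from the members of a $(u_j/2)$-net and take positive parts. This gives a set $\mathcal G_j$ of at most $e^{a_j}$ functions such that each $g\in\mathcal G$ has some $\pi_jg\in\mathcal G_j$ with
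\begin{equation}\label{net}
(g-u_j)_+\le\pi_jg\le g.
\end{equation}
The same holds for $j=0$ with $\mathcal G_0=\{0\}$.

If $k<8K$, a large $C$ makes $\delta>2\epsilon$, and then $U(x)=\emptyset$ for all $x\in Z_D$. Otherwise, let $J\ge1$ be the largest index with $8a_J\le k$, and put $r=u_J$. Then $r<2(8K/k)^{1/s}$.

\emph{Step 2: two likely events.} The first event is that every $\psi\in\mathcal G_J$ with $\PP^*\{\psi>0\}>2\epsilon$ is positive at more than $k$ samples. By Chernoff's bound, it fails with probability at most $e^{a_J-k/4}\le e^{-a_J}\le\beta/4$.

The second event concerns all $j\in[J]$ and all pairs $(\psi,\psi')\in\mathcal G_j\times\mathcal G_{j-1}$ with $|\psi-\psi'|\le2u_j$ and $\PP^*\{\psi\ne\psi'\}\le2\epsilon$. It requires
\begin{equation}\label{link}
(\E-\hat\E)(\psi-\psi')\le8\epsilon u_j\sqrt{a_j/k}.
\end{equation}
For such a pair, $\E(\psi-\psi')^2\le8\epsilon u_j^2$. Bernstein's inequality bounds the left-hand side by $\epsilon u_j(\sqrt{48a_j/k}+2a_j/k)$, except with probability $e^{-3a_j}$. This implies \eqref{link} because $a_j/k\le1/8$. There are at most $e^{2a_j}$ pairs, and $a_j\ge Kj$. So the second event fails with probability at most $\sum_{j\ge1}e^{-Kj}\le\beta/3$.

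Since $a_j/k\le(r/u_j)^s/8$, the right-hand sides of \eqref{link} add up over $j\in[J]$ to at most $C_s\epsilon r$, where $C_s=3/(1-2^{1-s/2})$.

\emph{Step 3: conclusion.} Assume both events, and take $C$ so large that $\delta\ge(C_s+3)\epsilon r$. Let $x\in Z_D$ with $U(x)\ne\emptyset$. Take $h$ from Lemma~\ref{L1}(ii), and note that $r<\delta/\epsilon\le h\le2$. Both $g=(h-d(x,\cdot))_+$ and $g'=(g-r)_+$ belong to $\mathcal G$.

The function $g$ is positive at no more than $k$ samples, and $g'\le\pi_Jg\le g$. The first event therefore gives $\PP^*\{g'>0\}\le2\epsilon$. By \eqref{net}, inequality \eqref{link} applies to each pair $(\pi_jg',\pi_{j-1}g')$. Summing over $j$ and using \eqref{dist}, we get
\begin{align*}
(h-r)V(x)\le\E g'\le\E\pi_Jg'+2\epsilon r&\le\hat\E g+(C_s+2)\epsilon r\\
&\le\epsilon h-\delta+(C_s+2)\epsilon r\le\epsilon(h-r).
\end{align*}
Hence $V(x)\le\epsilon$.
\end{proof}

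\begin{remark}
For fixed $\epsilon$ and unrestricted $T$, the radius of order $N^{-1/m}$ in \cite{EK} cannot be improved by using the number of decision variables. This is consistent with the bounds in \cite{Gao}, which involve the complexity of the loss class. Under (A1), that complexity is not controlled by $n$.
\end{remark}

\section{The Worst-Case CVaR Approximation}
In this section, we show that the CVaR model with fixed weights is reliable at each radius. Related results for empirical CVaR programs appear in \cite{RC,ACC}. The proof below covers the Wasserstein ball and needs no nondegeneracy or Slater condition.

\begin{theorem}\label{T3}
Assume (A1)--(A3), and fix $\alpha\in\R^T_{++}$, $\delta>0$ and $\beta\in(0,1)$ before sampling. Put $D=\epsilon N+n+3$. With probability at least $1-\beta$, either $S\cap Z_C(\alpha)$ is empty or its first point $\hat x$ satisfies
\[
V(\hat x)\le\frac{D+\sqrt{2D\ln(1/\beta)}+\ln(1/\beta)}{N}.
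\]
\end{theorem}
\begin{proof}
Write $g=g_\alpha$, which is convex in $x$. The proof has three steps.

\emph{Step 1: transport plans.} For $I\subseteq[N]$, an \emph{$I$-plan} is a family $q=(q_i)_{i\in I}$ of finitely supported nonnegative measures on $\Xi$ with
\[
q_i(\Xi)\le1,\qquad\sum_{i\in I}q_i(\Xi)=k,\qquad\sum_{i\in I}\int\|\xi-\zeta^i\|\,dq_i\le N\delta.
\]
Put $G_q(x)=\sum_i\int g(x,\xi)\,dq_i$. Let $F_I$ be the compact convex set of $x\in S$ such that $G_q(x)\le0$ for all $I$-plans. If $F_I\ne\emptyset$, let $x_I$ be its first point. The set $F_I$ depends only on the samples in $I$, and it shrinks as $I$ grows.

We claim that $F_{[N]}=S\cap Z_C(\alpha)$. Recall that $\epsilon$ times the CVaR under $\PP$ is the largest integral of $g(x,\cdot)$ against a measure of mass $\epsilon$ that lies below $\PP$. A plan defines a member of $\mathcal P$ if the unused mass is left at the samples. So $G_q(x)>0$ implies $x\notin Z_C(\alpha)$.

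Conversely, suppose that the CVaR is positive for some $\PP\in\mathcal P$. Split the maximizing measure according to an optimal coupling with $\hat\PP$, and multiply by $N$. We obtain measures $q_i$ with $G_q(x)>0$ that meet all conditions except finite support. The function $g(x,\cdot)$ is integrable against them, since by (A1) it is bounded above by a maximum of finitely many affine functions. By Richter's theorem \cite{Ric}, a finite measure can be replaced by a finitely supported one without changing finitely many given integrals. This proves the claim.

\emph{Step 2: few samples determine $\hat x$.} Suppose that $\hat x=x_{[N]}$ exists, and let $B=\{i:\zeta^i\in U(\hat x)\}$. Then $|B|<k$, for otherwise a plan that moves no mass would have $G_q(\hat x)>0$. Let $I$ be minimal among the sets with $I\supseteq B$ and $x_I=\hat x$. We show that $|I|\le D$.

Suppose that $|I|>D$. For $i\in I\setminus B$, minimality gives $x_{I\setminus\{i\}}\prec\hat x$. Choose $y^i\ne\hat x$ on the segment between these two points. Then $y^i\in F_{I\setminus\{i\}}$ and $y^i\prec\hat x$. Take the points $y^i$ so close to $\hat x$ that $g(\cdot,\zeta^j)>0$ on their convex hull $\Pi$ for all $j\in B$.

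Every point of $\Pi$ lies in $S$ and precedes $\hat x$, so it lies outside $F_I$. By compactness, there are finitely many $I$-plans such that the maximum of their functions $G_q$ is positive on $\Pi$. By the minimax theorem, a convex combination $q$ of these plans has $G_q>0$ on $\Pi$.

We may assume that $q_j(\Xi)=1$ for $j\in B$. Indeed, multiply $q$ by $\vartheta\in[0,1]$, and then raise the mass of each $q_j$, $j\in B$, to one by adding mass at $\zeta^j$. The total mass is $|B|<k$ for $\vartheta=0$ and is at least $k$ for $\vartheta=1$. Some $\vartheta>0$ thus gives an $I$-plan, and its function is still positive on $\Pi$.

For each nonzero $q_i$, write $q_i=p_i\bar q_i$, where $\bar q_i$ is a probability measure. Let $G_i(x)=\int g(x,\xi)\,d\bar q_i$, a finite convex function on $\R^n$. Apply the subgradient sum rule at a minimizer of $\sum_ip_iG_i$ over $\Pi$. It gives affine functions $l_i\le G_i$ such that $\sum_ip_il_i>0$ on $\Pi$.

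Now vary the weights $p_i\in[0,1]$, $i\notin B$, while keeping the total mass, the transport cost and the affine function $\sum_ip_il_i$ fixed. These are $n+3$ linear equations. At a vertex of the resulting polytope, at most $n+3$ weights are fractional. At most $k$ weights equal one, including those in $B$. As $|I|>D$, some $i\in I\setminus B$ carries no mass. We have found an $(I\setminus\{i\})$-plan whose function is positive at $y^i$. This contradicts $y^i\in F_{I\setminus\{i\}}$.

\emph{Step 3: hold-out.} This step follows the idea of \cite{BHMZ}. Let $v<1$, and let $p$ be the probability that $\hat x$ exists and $V(\hat x)>v$. Form $J\subseteq[N]$ by selecting each index independently with probability $\vartheta$. Given the samples, $J$ misses $I$ with probability at least $(1-\vartheta)^D$. In that case $x_{[N]\setminus J}=\hat x$, and this point is safe at all samples in $J$.

On the other hand, condition on $J$ and on the samples outside $J$. If $x_{[N]\setminus J}$ exists and has violation probability above $v$, it is safe at all samples in $J$ with probability at most $(1-v)^{|J|}$. Averaging over $J$ gives
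\[
p\,(1-\vartheta)^D\le(1-\vartheta v)^N\le e^{-\vartheta vN}.
\]
Let $w=\sqrt{2\ln(1/\beta)/D}$ and $\vartheta=w/(1+w)$. Let $v$ be the bound in the theorem, which we may assume is below one. Then $vN=D(1+w+w^2/2)$ and $-\ln(1-\vartheta)\le\vartheta(1+w/2)$. It follows that $p\le e^{-Dw^2/2}=\beta$.
\end{proof}

\begin{remark}
For $T=1$ we have $Z_C=Z_C(1)$. So on the problem in Theorem~\ref{T1}(a), the CVaR approximation is reliable while the exact model is not. On the problem in Theorem~\ref{T1}(b), the bound holds for each fixed pair of weights, but it is lost when their ratio is optimized.
\end{remark}

\section{A Convex Repair}
In this section, we restore a scenario-type bound without giving up the lower cost of the exact model. The following weaker conditions replace (A1) and (A2).

\smallskip
\noindent\textbf{(A1$'$)} Every $f_t$ is continuous and quasi-concave in $x$, and is continuous in $\xi$.

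\noindent\textbf{(A2$'$)} The set $\Xi$ is closed and $S$ is compact. Some coordinates of $x$, possibly none, are binary, and $S$ becomes convex when they are fixed.

\smallskip
Let $x\in S\cap Z_D$ be any feasible decision, found exactly or by a heuristic. Round $\min\{d(x,\zeta^i),N\delta\}$ down to a multiple $r_i$ of $\delta/N$. Let $S_x$ be the set of points of $S$ with the same binary coordinates as $x$. The \emph{repair} $\tilde x$ of $x$ is the first point of the compact convex set
\begin{equation}\label{rep}
\big\{y\in S_x:\ f_t(y,\xi)\ge0\ \text{ for all }t\in[T],\ i\in[N]\text{ and }\xi\in\Xi\text{ with }\|\xi-\zeta^i\|<r_i\big\}.
\end{equation}
This is a robustified sampled program as in \cite{EI,Xie}, with a separate rounded radius for each sample. Its $i$-th group of constraints says that $d(y,\zeta^i)\ge r_i$.

\begin{theorem}\label{T4}
Assume (A1$'$), (A2$'$) and (A3), with $N\ge2$ and with $\delta$ fixed before sampling. For $\beta\in(0,1)$, put
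\[
\Lambda=(3n+1)\ln(N+1)+\ln(1/\beta),\qquad\eta=\sqrt{2\epsilon\Lambda/N}+4\Lambda/N.
\]
Every $x\in S\cap Z_D$ satisfies $c^\top\tilde x\le c^\top x$ and $\rho(\tilde x,\hat\PP)\le\epsilon+2/N$. Moreover, with probability at least $1-\beta$,
\[
V(\tilde x)\le\rho(\tilde x,\PP^*)\le\epsilon+\eta\qquad\text{for all }x\in S\cap Z_D.
\]
\end{theorem}
\begin{proof}
The point $x$ belongs to \eqref{rep}, so $c^\top\tilde x\le c^\top x$. For $j\in[N]$, let $\ell_j(y,\zeta)=(1-j\,d(y,\zeta)/(N\delta))_+$. Lemma~\ref{L1}(i) with $h=N\delta/j$ reads
\begin{equation}\label{weak}
\rho(y,\mathbb Q)\le j/N+\E_{\mathbb Q}\,\ell_j(y,\zeta).
\end{equation}
If $U(x)\ne\emptyset$, take $h$ from Lemma~\ref{L1}(ii) and $j=\lceil N\delta/h\rceil\in[N]$. Otherwise take $j=1$. In both cases $j+\sum_i\ell_j(x,\zeta^i)\le k+1$.

If $d(x,\zeta^i)\ge N\delta$, then $\ell_j(\tilde x,\zeta^i)=0$. Otherwise $d(\tilde x,\zeta^i)\ge d(x,\zeta^i)-\delta/N$, so the $i$-th term grows by at most $1/N$. Therefore
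\begin{equation}\label{emp}
j+\sum_{i=1}^N\ell_j(\tilde x,\zeta^i)\le k+2.
\end{equation}
With \eqref{weak}, this gives $\rho(\tilde x,\hat\PP)\le\epsilon+2/N$.

Let $n_b$ be the number of binary coordinates. The set $\{y\in S_x:y\prec\tilde x\}$ is convex and is disjoint from \eqref{rep}. By Helly's theorem, $\tilde x$ remains the first point when only some $n-n_b$ or fewer of the groups of constraints in \eqref{rep} are kept. A positive $r_i$ takes one of $N^2$ values. Hence the pair $(\tilde x,j)$ is described by the binary coordinates, at most $n-n_b$ pairs $(i,r_i)$, and $j$. There are at most $N(N^3+1)^n\le(N+1)^{3n+1}$ descriptions.

Fix a description, and condition on the samples that it names. They determine its point $y$, if that point exists. The other $N'\ge N-n$ samples are independent of $y$. Put $a=N'\,\E\ell_j(y,\zeta)$ and $\Sigma=\sum_{i=1}^N\ell_j(y,\zeta^i)$. Chernoff's bound gives $\Sigma\ge a-\sqrt{2a\Lambda}$, except with probability $e^{-\Lambda}$. This inequality implies $a\le\Sigma+\sqrt{2\Sigma\Lambda}+2\Lambda$. By the union bound, it holds for all descriptions with probability at least $1-\beta$.

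On this event, \eqref{emp} yields
\[
j+N\,\E\ell_j(\tilde x,\zeta)\le k+2+n+\sqrt{2(k+1)\Lambda}+2\Lambda\le k+\sqrt{2k\Lambda}+4\Lambda,
\]
where we used $\Lambda\ge n+2$. The claim now follows from \eqref{weak} with $\mathbb Q=\PP^*$.
\end{proof}

\begin{corollary}\label{C1}
In Theorem~\ref{T4}, suppose that $\Xi$ has diameter at most $R$, that $\epsilon+\eta<1$, and that $\delta\ge R\eta$. Then, with probability at least $1-\beta$, every repaired decision has $V(\tilde x)\le\epsilon$.
\end{corollary}
\begin{proof}
Suppose that $V(\tilde x)>\epsilon$. A further mass $\min\{\eta,1-V(\tilde x)\}$ of $\PP^*$ can be moved into $U(\tilde x)$ at cost at most $R\eta\le\delta$. Then $\rho(\tilde x,\PP^*)>\epsilon+\eta$, which is excluded on the event in Theorem~\ref{T4}.
\end{proof}

\begin{remark}
On the unit ball, for fixed $n$, $\epsilon$ and $\beta$, a radius of order $\sqrt{\ln N/N}$ suffices after the repair. By Theorem~\ref{T2}, the unrepaired optimizer needs order $N^{-2/(m-1)}$ when $m\ge6$, already for $n=3$ and $T=1$. Condition (A1$'$) also covers continuous constraints that are quasi-convex in $\xi$ and concave in $x$, the class proposed for further study in \cite{GW}.
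\end{remark}

\section{Conclusion}
In this paper, we showed that adding Wasserstein ambiguity to a chance constraint can lower the reliability of the optimal decision from one to almost zero. This happens with three decision variables and one two-stage linear constraint, and with two constraints for the biconvex CVaR model. On the unit ball, we found the order of the smallest safe radius for a bounded number of constraints when $m\ge6$, and for arbitrarily many constraints when $m\ge3$. Fixing the CVaR weights, or re-optimizing once with rounded distances, gives bounds that involve neither $m$ nor $T$. Two questions remain open here: the sharp dependence of the safe radius on $T$ between the two regimes, and whether the same overfitting occurs when the second stage is restricted to a transportation problem.

\section*{Appendix A: Proofs}
\begin{proof}[Proof of Proposition~\ref{Pr2}]
Identify $\Omega$ with $\{0,1\}^{\log_2M}$, so that a list $A\in\Omega^L$ is a string of $p=L\log_2M$ bits. Consider the Klee--Minty cube
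\[
\mathcal K=\{w\in\R^p:\ w_{j-1}\le w_j\le2^j-1-w_{j-1},\ \forall j\in[p]\},\qquad w_0=0.
\]
By induction, $0\le w_j\le2^j-1$ on $\mathcal K$, so the two bounds on $w_j$ never meet. A vertex is therefore obtained by choosing one tight bound for each $j$, and every choice gives a vertex. Let the bits of $A$ make these choices, and call the vertex $w(A)$. A second induction shows that $A\mapsto w_p(A)$ is a bijection onto $\{0,\dots,2^p-1\}$.

At each vertex, $(w_j-w_{j-1})(w_j+w_{j-1}-2^j+1)=0$ for all $j$. Summing these equations gives
\begin{equation}\label{sq}
w_p^2=\sum_{j=1}^p(2^j-1)(w_j-w_{j-1}).
\end{equation}

Set $\sigma_A=w_p(A)/(2^pk)$, and fix $\theta\in\Theta$. The vector $(v^{\theta,A},1)$ is a positive multiple of $(b_2,b_1,b_1b_2)$. By \eqref{vert}, the entries of this vector are polynomials of degree at most two in $w_p(A)$. By \eqref{sq}, the vector is the image of $w(A)$ under an affine map that depends only on $\theta$.

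For $l\in[L]$ and $\omega\in\Omega$, the lists whose $l$-th entry is $\omega$ correspond to the vertices of a face of $\mathcal K$. Hence $\cone\{(v^{\theta,A},1):A_l=\omega\}$ is a linear image of the cone over that face. It has a description with $O(p)$ variables and constraints.

The cone $\cone(X_\omega\times\{1\})$ is the sum of these cones over $\theta\in\Theta$ and $l\in[L]$, plus the ray through $(v^0,1)$. Thus \eqref{Q}, its penalized form and the programs defining $Q_1$ and $Q_2$ need $O(MkLp)$ variables and constraints. This is polynomial in $N/\kappa$, since $k\le L\le M\le6N/\kappa$.

Finally, $(y,z)\in S$ if and only if there is a pair $(u,\lambda)\in\sum_\omega\cone(X_\omega\times\{1\})$ with $\lambda\le1$, $y=(1-\lambda)v^0+u$ and $\lambda z_0\le z\le\lambda$. This description has the same order of size.
\end{proof}

\end{document}
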